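# Universality and Exact Minimax Rates for the Bayesian Deep Image Prior at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many channels the deep image prior is a Gaussian process, and its posterior mean is a linear filter. We show that at finite width it is a much richer prior. We study a U-Net with one level per octave, bilinear upsampling, skip connections, channel normalization, and independent Gaussian parameters and inputs. On $n$ pixels with $H$ channels, where $\operatorname{polylog} n\le H\le n$, its output distribution dominates every prior in which a constant-depth circuit of polylogarithmic size computes each pixel from random bits attached to nearby dyadic squares. The domination holds up to an error $n^{-2}$ per pixel and a factor $\exp(-H\operatorname{polylog} n)$, whose exponent is optimal up to logarithms.

As a consequence, a single network of polylogarithmic width denoises and inpaints piecewise $C^s$ images with $C^\beta$ edges at the minimax rate, with no logarithmic loss, for all $s>0$ and $\beta>1$. For $s>1/2$, no Gaussian process attains this denoising rate. The result requires that the input be inferred with the weights and that the likelihood overstate the noise level by some fixed factor. With the exact noise level, the denoising result holds on average over noise levels. With a frozen input, the same rates hold up to logarithms over a polynomial range of widths. All results concern the posterior itself, not the time needed to sample it.

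## 1. Introduction

An untrained convolutional network is a good prior for natural images. Ulyanov et al. [1] demonstrated this by fitting a U-Net with a random input to one corrupted image and stopping early. Cheng et al. [2] treated the construction as a Bayesian model. They showed that the prior tends to a Gaussian process (GP) as the number of channels grows. They also found that posterior averaging by stochastic gradient Langevin dynamics (SGLD) makes early stopping unnecessary, and they left open whether the posterior of a deep network agrees with that of the GP.

The GP limit cannot be a full explanation. A GP posterior mean is linear in the data, and linear estimators blur edges. The network used in practice has 128 channels and several hundred thousand pixels, so the limit may also be far from the relevant regime. We therefore ask which prior a U-Net of finite width defines, and how well its posterior recovers images with edges.

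Our first answer is that the prior is *universal* among multiscale priors. Many hand-designed image models attach random variables to dyadic squares and compute each pixel from those nearby. We prove that the Gaussian U-Net contains every such model that has a small, shallow decoder (Theorem 1). The price in log-probability is the number of channels times a polylogarithm, however many random variables the model uses. A price proportional to the number of channels is unavoidable (Theorem 2). The posterior therefore competes with the best multiscale prior for the image at hand (Theorem 3).

Our second answer is a sharp rate. Because the price is additive, no logarithmic factor is lost. Consider pixel averages of piecewise $C^s$ images with $C^\beta$ edges, $\beta>1$. With polylogarithmic width, an inferred input and an overstated noise level, the mean squared error is of order
$$
n^{-s/(s+1)}+n^{-(4\beta-1)/(4\beta+2)},
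$$
and no estimator does better (Theorems 4 and 5). The prior does not depend on $s$ or $\beta$. In contrast, every GP has worst-case error of order at least $n^{-1/3}$, and for $s\ge1$ eight channels already beat this rate. Once the number of channels exceeds a constant multiple of $n$, the posterior mean is inconsistent on every image. In this model, finite width is what makes the prior work.

## 2. Related work

**Untrained image priors.** Heckel and Hand [3] showed that an underparameterized decoder can fit little noise. Heckel and Soltanolkotabi [4] and Jahn and Jin [5] analyzed early stopping for wide two-layer generators with fixed filters. These networks act essentially as linear estimators, and the guarantees are for smooth signals. Huang et al. [6] give a stopping rule that competes with the best iterate. We know of no earlier minimax guarantee for a deep U-Net prior with learned filters.

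**Bayesian networks.** For fixed data, the posterior of a wide network converges to the GP posterior [7], and width can make sampling easier [8]. For growing data, near-minimax contraction is known for fully connected regression networks [9–11]. Those rates carry logarithmic factors, and adaptation comes from sparsity, heavy tails or a prior on the architecture. Networks that take coordinates as input approximate and estimate piecewise smooth functions nearly optimally [12, 13]. Our network receives only white noise, and all its unknowns are independent Gaussians.

**Images with edges.** The classical theory is in [14]. Wedgelets [15] and curvelets [16] exploit up to two derivatives of an edge. The rate $n^{-1/3}$ is familiar for linear filtering [17]. Our code for piecewise smooth images follows the predictive coding of local polynomials used for surflets [18].

**Ideas used in the proofs.** Deriving risk bounds from a prior that dominates many others goes back to work on universal coding [19]. Lemma 2 below is standard [20–22]. Buzaglo et al. [23] used per-channel scales to embed a narrow network cheaply in a wide one. Karras et al. [24] observed that upsampling and nonlinearities leak pixel coordinates. We turn that leak into an exact routing mechanism. Connections between U-Nets and wavelets are developed in [25].

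## 3. The Prior at Finite Width

### 3.1 The network

Let $N=2^J$ and $n=N^2$. Level $j$ is the grid $(\mathbb Z/2^j\mathbb Z)^2$, whose points we identify with the dyadic squares of side $2^{-j}$ in $[0,1]^2$. Pixels are the squares of level $J$, and the parent of a square $t$ is $\lfloor t/2\rfloor$. We write $\|a\|$ for the root mean square of an image $a$.

Convolutions are circular. Bilinear upsampling $U$ acts in each coordinate by
$$
(Ua)(2t)=\tfrac34a(t)+\tfrac14a(t-1),\qquad (Ua)(2t+1)=\tfrac34a(t)+\tfrac14a(t+1).
$$
A *block* has $H$ output channels,
$$
B(a)_i=\phi\big(\gamma_i\operatorname{Norm}((W*a)_i)+\nu_i\big).
$$
Here $\phi(z)=\max(z,\alpha z)$ with a fixed $\alpha\in(0,1)$. The map $\operatorname{Norm}$ subtracts the spatial mean and divides by the spatial standard deviation, with $0/0=0$.

Let $B_1$, $B_3$ and $B_3^\downarrow$ denote blocks with $1\times1$, $3\times3$ and stride-two $3\times3$ filters. Each occurrence has its own parameters. For an input $X$ with $H$ channels, the network is
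$$
\begin{aligned}
e_J&=X, & e_{j-1}&=B_3(B_3^\downarrow(e_j)),\\
u_1&=e_1, & u_j&=B_1\big(B_3([\,Uu_{j-1},\,B_1(e_j)\,])\big),\qquad 2\le j\le J,
\end{aligned}
$$
with output $f=v_0+\sum_{i=1}^H v_i\,u_{J,i}$.

The entries of $X,\gamma,\nu,v_0$ are $\mathcal N(0,1)$. The entries of $W$ and $(v_i)$ are centered Gaussians with variance one over the fan-in. All are independent. We write $\Pi$ for the law of $f$ and $\Pi_X$ for its law given $X$.

This is the encoder–decoder of [1] with some simplifications: the padding is circular, the output is linear, all layers have the same width, and the normalization has no stabilizing constant. The number of levels grows with the image. Constants $c,C$ may depend on fixed model parameters, but never on $n$, $H$ or the image. Throughout, $n$ is sufficiently large.

### 3.2 Multiscale priors

Attach a *seed* of $b\ge0$ independent fair bits to every square of levels $2,\dots,J$. The *view* of a pixel consists of its $2J$ coordinate bits and, at each level, the seeds of the $3\times3$ squares around the square that contains it.

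We use layered threshold circuits. A gate computes $\mathbf 1\{\sum_i c_io_i\ge k\}$ from bits $o_i$ of the previous layer, where $c_i\in\{-1,0,1\}$ and $k$ is an integer. The width is the largest size of a layer, including the input layer.

**Definition.** Apply one circuit of width $w$ and depth $d$ to the view of every pixel, and read its output bits as the value $4\sum_{i\ge1}2^{-i}o_i-2$. The law of the resulting image is a *$(b,w,d)$-multiscale prior*.

Comparison, multiplication, division and iterated addition of integers have constant-depth threshold circuits of size polynomial in the input length [26]. So constant depth and polylogarithmic width allow any bounded number of rounds of arithmetic on $O(\log n)$-bit numbers. At this precision, examples include sparse spline-wavelet series, level sets of such series, random quadtrees with polynomial or wedge-shaped leaves, and occlusion models with a bounded number of discs per dyadic square.

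**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $P$ be any mixture of $(b,w,d)$-multiscale priors, put $h=C_04^dw$, and suppose $h\le H\le n$. Then for every measurable $G\ge0$,*
$$
\mathbb E_{f\sim\Pi}\,G(f)\ \ge\ e^{-\Gamma}\,\mathbb E_{x\sim P}\inf_{\|f-x\|_\infty\le n^{-2}}G(f),
\qquad
\Gamma=C\big(h^2+(1+4^dbJ)H\big)\log^3n. \tag{1}
$$
*If $b=0$, then (1) also holds with $\Pi_X$ in place of $\Pi$, for all $X$ in a set of probability at least $1-C/n$ that does not depend on $P$.*

For constant $d$ and polylogarithmic $w$, this gives $\Gamma\le H\operatorname{polylog}n$. The proof is in the Appendix, as are all later proofs. The signs of the input supply the seeds, and the decoder undoes its own interpolation to deliver each pixel's view. The last levels evaluate the circuit. An unused channel is switched off through its gain and shift, at the cost of two parameters.

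### 3.3 The price of width

**Theorem 2.** *For every $H$ and every image $x$,*
$$
\Pi(\|f-x\|\le c)\le Ce^{-c\min(H,n)}.
$$

A constant image is a multiscale prior. Hence for $H\le n$ the dependence of $\Gamma$ on $H$ is optimal up to logarithms.

## 4. Bayesian Inference at Finite Width

Let $x\in[0,1]^n$ be the clean image. Each pixel is observed independently with probability $p\in(0,1]$. An observed pixel has value $y_t=x_t+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard Gaussians. The case $p=1$ is denoising, and $p<1$ is inpainting. With assumed noise level $\tau>0$, the posterior is
$$
\Pi(df\mid y)\ \propto\ \exp\Big(-\frac1{2\tau^2}\sum_{t\text{ observed}}(y_t-f_t)^2\Big)\Pi(df).
$$
This is the target of SGLD on the input and the parameters together, as in [2]. For a frozen input, replace $\Pi$ by $\Pi_X$.

For $p=1$, let $R(x)$ be the expectation of $\|f-x\|^2$ over the data and a posterior sample $f$. For $p<1$, use the loss $n^{-1}\sum_t\min\{(f_t-x_t)^2,1\}$ instead. By Jensen's inequality, $R(x)$ bounds the mean squared error of the posterior mean. For inpainting, the samples are clipped to $[0,1]$ before averaging.

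For $p=1$ and $\tau^2=\sigma^2=1/\lambda$, write $\hat x_\lambda$ for the posterior mean. Fix $\Lambda<\infty$ and put
$$
\bar R(x)=\int_0^\Lambda\mathbb E\|\hat x_\lambda-x\|^2\,d\lambda .
$$
We measure how well a prior $P$ suits $x$ by
$$
\mathcal E_P(x)=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac1n\log\frac1{P(\|f-x\|\le\varepsilon)}\Big\}.
$$

**Theorem 3.** *Let $P$, $H$ and $\Gamma$ be as in Theorem 1.*

*(a) If $\tau>\sigma$, then $R(x)\le C(\mathcal E_P(x)+\Gamma/n)$ for every image $x$.*

*(b) For every image $x$, $\bar R(x)\le C(\mathcal E_P(x)+\Gamma/n)$.*

*(c) Let $x\sim P$, and let $\operatorname{mmse}_P(\lambda)$ be the least mean squared error of any denoiser at noise variance $1/\lambda$. Then*
$$
\int_0^\Lambda\Big(\mathbb E\|\hat x_\lambda-x\|^2-\operatorname{mmse}_P(\lambda)\Big)\,d\lambda\le\frac{2\Gamma+C}{n}.
$$
*If $b=0$, these bounds also hold for a frozen input in the set of Theorem 1.*

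The estimator does not depend on $P$, so (a) and (b) can be minimized over $P$ for each image. At polylogarithmic width, (c) says that not knowing which multiscale model produced the image costs only $\operatorname{polylog}(n)/n$, on average over noise levels.

## 5. Piecewise Smooth Images

Fix $s>0$, $\beta>1$, an integer $K\ge1$ and $M\ge10$. The $C^s$ norm is the maximum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the top derivatives. Consider functions on $[0,1]^2$ of the form
$$
F(u)=F_{\omega(u)}(u),\qquad \omega(u)=\big(\mathbf 1\{g_k(u)\ge0\}\big)_{k\le K},
$$
where
$$
0\le F_\omega\le1,\qquad\|F_\omega\|_{C^s}\le M,\qquad\|g_k\|_{C^\beta}\le M,\qquad|g_k|+|\nabla g_k|\ge1/M .
$$
The edges $\{g_k=0\}$ may cross or touch, so corners and occlusions are allowed. Let $\mathcal X$ be the set of images obtained by averaging such an $F$ over each pixel, and put
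$$
m_n=n^{1/(s+1)}+n^{3/(4\beta+2)} .
$$

### 5.1 Upper bounds

**Theorem 4.** *There is an absolute constant $A$ such that the following hold for every $x\in\mathcal X$ when $\tau>\sigma$.*

*(a) If the input is inferred and $\log^An\le H\le n$, then*
$$
R(x)\le C\,\frac{m_n+H\log^An}{n}.
$$

*(b) If the input is frozen in the set of Theorem 1 and $\sqrt{m_n}\log^An\le H\le n$, then*
$$
R(x)\le\frac{(m_n+H)\log^An}{n}.
$$

*(c) If the input is inferred, $s\ge1$ and $8\le H\le n$, then*
$$
R(x)\le C\,\frac{\sqrt n\log n+H\log^3n}{n}.
$$

*Under the same conditions on the input and the width, each bound also holds for $\bar R(x)$.*

By (a), the single choice $H=\lceil\log^An\rceil$ gives the rate $m_n/n$ for all $s,\beta,K,M$. By (b), a frozen network gives this rate up to logarithms for all widths from about $\sqrt{m_n}$ to $m_n$. At the upper end it has about $m_n^2$ weights, yet its error is that of a model with $m_n$ parameters.

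### 5.2 Lower bounds

**Theorem 5.**

*(a) For every $p$, every estimator has worst-case error at least $c\,m_n/n$ on $\mathcal X$, in either loss of Section 4.*

*In the remaining parts $p=1$, and in (c) and (d) the input is inferred.*

*(b) Every estimator that is affine in $y$ has worst-case mean squared error at least $c\,n^{-1/3}$ on $\mathcal X$. This includes the posterior mean of every Gaussian prior.*

*(c) For any fixed $\tau$, if $H\ge Cn$, the posterior mean has mean squared error at least $c$ on every $x\in[0,1]^n$.*

*(d) If $\tau<\sigma$ and $\log^An\le H\le n/\log^{A+1}n$, then $\Pi(\|f-x\|\le c\mid y)\to0$ in probability, uniformly over $x\in\mathcal X$.*

So $m_n/n$ is the minimax rate. For $C^2$ edges its edge term is $n^{-7/10}$. This is smaller than the $n^{-2/3}$ of the continuous white-noise model, because moving an edge by a fraction of a pixel changes pixel averages only in proportion. Part (d) shows that posterior samples overfit as soon as the assumed noise level is below the true one.

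## 6. Conclusion

A Gaussian U-Net of finite width contains all multiscale priors with small, shallow decoders, at a price that is essentially its number of channels. For suitable widths and noise parameters, its posterior is therefore adaptive and rate-optimal on images with edges, with no early stopping. These properties fail for Gaussian priors and for very wide networks.

The exponent $A$ is not optimized, so among the rate bounds only Theorem 4(c) speaks directly to a fixed practical width. We have also not bounded the mixing time of SGLD. How much of this performance an efficient sampler can reach remains open.

## Appendix

### A. Embedding a narrow network

A *plain network* has the wiring of Section 3.1, but its blocks are $\operatorname{relu}(W*a+\text{bias})$, with no normalization.

**Lemma 1.** *Let $1\le h_1\le h\le H\le n$, and fix $X$ with $\|X\|_\infty\le n$. Suppose that a plain network maps $X$ to $x$ and satisfies the following conditions.*

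- *It has at most $h/2$ channels per block, and at most $h_1/2$ in the two blocks that read $X$.*
- *Its filter weights and pre-activations are at most $n^{10}$ in absolute value.*
- *The pre-activations of its last block, and the Euclidean norm of its output weights and bias, are $O(1)$.*

*Then $\Pi_X(\|f-x\|_\infty\le n^{-2})\ge\exp(-C(h^2+h_1H)\log^3n)$.*

*Proof.* Since $\operatorname{relu}(z)=(\phi(z)+\alpha\phi(-z))/(1-\alpha^2)$, doubling the channels replaces relu by $\phi$. By positive homogeneity, we can rescale all blocks but the last so that every pre-activation is $O(1)$. The filter weights remain bounded by a fixed power of $n$.

Assign these channels to channels of the U-Net and call them live. The other hidden channels are dead. We choose the following target parameters.

- For a live channel with plain pre-activation $z$, set $\gamma=\operatorname{std}(z)$ and $\nu=\operatorname{mean}(z)$.
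- For filters into live channels, from live channels or from $X$, use the plain filters multiplied by a common factor $n^{-C}$ that makes every entry at most $1/n$. Normalization removes this factor.
- For a dead channel, set $\gamma=\nu=0$.
- For $v_0$ and the output weights of live channels, use the plain values.

Suppose that each of these parameters is within $\delta\le1/n$ of its target, and that all others are at most $n$ in absolute value. Normalized images are bounded by $\sqrt n$, so dead channels are bounded by $2\delta\sqrt n$.

For any two images $z,z'$ on the same grid,
$$
\|\operatorname{std}(z)\operatorname{Norm}(z')+\operatorname{mean}(z)-z\|\le2\|z-z'\|.
$$
This holds because centering is a contraction and $|\operatorname{std}(z)-\operatorname{std}(z')|\le\|z-z'\|$. Consequently, if the live inputs of a block have sup-norm error at most $\epsilon$, its live outputs have error at most $n^C(\epsilon+\delta)$. The same holds for the output layer, and $U$ does not increase sup norms. There are $O(J)$ blocks, so $\delta=n^{-C'J}$ gives a final error of at most $n^{-2}$.

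We have constrained $O(J(h^2+H)+h_1H)$ parameters. Apart from the output weights, each target is within $O(1)$ standard deviations of zero, and each variance is at most one. Each such constraint therefore has probability at least $c\delta$. The output weights cost an additional factor $e^{-CH}$ in total. The unconstrained parameters are all at most $n$ with probability at least $1/2$. Multiplying these probabilities proves the lemma. ∎

### B. Proof of Theorem 1

Inequality (1) is linear in $P$, so it suffices to treat one circuit. Append to it a layer that copies its output bits, giving depth $d+1$. Put $j_*=J-d-1$. If $C_0$ is large, then $h\le n$ implies $j_*\ge2$.

Move all seeds of levels above $j_*$ into the seed of their ancestor at level $j_*$, which then has $O(4^db)$ bits. The moved bits in a pixel's view belong to the $3\times3$ squares around its level-$j_*$ ancestor. Their addresses depend only on the position of the pixel within that ancestor.

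**The input.** Reserve input channel 1, and give each pair (level, seed bit) a further channel. This takes $O(1+4^dbJ)$ channels. Define a seed bit of a square to be 1 if its channel is positive at the corner pixel of the square.

Call $X$ *good* if all its entries have absolute value in $[n^{-3},n]$, and the values of channel 1 at the corner pixels of the four level-1 squares differ pairwise by at least $n^{-3}$. Since $X$ has at most $n^2$ entries, it is good with probability at least $1-C/n$. Conditioned on this event, the seed bits are still independent and fair.

For each good $X$ we build a plain network whose output is the image $x(X)$ determined by these seeds. Call a quantity *available* at a block if it is an affine function of the channels of that block, with coefficients that do not depend on position. The next block can use any available quantity. This remains true across $U$, which is linear and preserves constants.

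**Encoder and skips.** The identity $z=\operatorname{relu}(z)-\operatorname{relu}(-z)$ lets the encoder carry the chosen input channels, subsampled at corner pixels. At levels $2,\dots,j_*$, the skip block makes the seed bits available as
$$
n^3\big(\operatorname{relu}(z)-\operatorname{relu}(z-n^{-3})\big).
$$
At level 1, channel 1 takes four separated values $z_1,\dots,z_4$. Let the last encoder block compute the four functions $\operatorname{relu}(z-z_i)$. By piecewise linear interpolation, the two coordinate bits of each level-1 square are then available, with coefficients $O(n^3)$.

**Routing.** Suppose that some bits are available at $u_{j-1}$, including the parities of both coordinates. We claim that the next $3\times3$ block can make any bit of the following form available, using 16 channels. At position $t$, the bit equals either a constant or a specified bit of one of the $3\times3$ squares around $\lfloor t/2\rfloor$. The choice may depend on $t\bmod4$.

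In one dimension, the values of $Ua$ at $2t-1,2t,2t+1$ are obtained from $a(t-1),a(t),a(t+1)$ by the invertible matrix
$$
\frac14\begin{pmatrix}3&1&0\\1&3&0\\0&3&1\end{pmatrix}.
$$
Odd positions are symmetric. By taking tensor products, for each residue $r\in(\mathbb Z/4\mathbb Z)^2$ we obtain an admissible pre-activation $z_r(t)$ that equals the desired bit whenever $t\equiv r$. At all positions, $|z_r(t)|\le C_1$ for an absolute constant $C_1$.

Next take $a(t)=(-1)^{t_1}$ at level $j-1$. As $t_1$ runs through $0,1,2,3$ modulo 4, $Ua$ takes the values $\frac12,\frac12,-\frac12,-\frac12$. Adding its right or left neighbor gives $(1,0,-1,0)$ or $(0,1,0,-1)$. The same holds in the second coordinate. Hence the block can form
$$
Z_r(t)=2-\cos\frac{\pi(t_1-r_1)}2-\cos\frac{\pi(t_2-r_2)}2,
$$
which vanishes when $t\equiv r$ and is at least 1 otherwise. The desired bit is
$$
\sum_r\operatorname{relu}\big(z_r(t)-C_1Z_r(t)\big).
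$$
This proves the claim. The parities of $t$ are constants depending on $t\bmod4$, so we can and do keep them available at every level. The block can also copy bits from the skip connection.

**Gates.** The following $1\times1$ block can copy bits. It can also evaluate a layer of threshold gates, because $\mathbf 1\{z\ge0\}=\operatorname{relu}(z+1)-\operatorname{relu}(z)$ for integer $z$.

**Decoder.** By induction on $j\le j_*$, routing makes the following available at each square of level $j$: its coordinates, its own seed, and the seeds of the $3\times3$ squares around each of its proper ancestors.

A square of level $j_*+1$ contains $4^d$ pixels. One more routing step delivers to it the complete views of all of them. Its $1\times1$ block evaluates the first circuit layer, in a separate copy for each pixel. At each later level, a square takes from its parent the copies that belong to its own pixels, and evaluates one more layer. At level $J$ the last block performs the appended copying layer, and the output layer forms $4\sum_i2^{-i}o_i-2$.

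This plain network has $O(4^dw)$ channels per block, and $O(1+4^dbJ)$ in the blocks that read $X$. It satisfies the size conditions of Lemma 1. Hence, after adjusting the constant in $\Gamma$,
$$
\Pi_X\big(\|f-x(X)\|_\infty\le n^{-2}\big)\ge2e^{-\Gamma}
$$
for every good $X$. Integrating over good inputs gives (1). If $b=0$, the image $x(X)$ does not depend on $X$, and no integration is needed. ∎

### C. Proof of Theorem 2

Put $k=\min(H,n)$, which we may assume is large. We use the inner product associated with $\|\cdot\|$. For a positive semidefinite operator $S$ with eigenvalues $\lambda_i$, let
$$
D(S)=\sum_i\min(1,k\lambda_i).
$$
This function is monotone and concave, and $D(0)=0$. If $z$ is Gaussian with covariance $S$, then for every $z_0$,
$$
\mathbb P(\|z-z_0\|^2\le\epsilon)\le e^{k\epsilon}\,\mathbb E e^{-k\|z-z_0\|^2}\le e^{k\epsilon}\prod_i(1+2k\lambda_i)^{-1/2}\le e^{k\epsilon-D(S)/2}. \tag{2}
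$$
For channels $a_1,\dots,a_H$, write $S(a)=H^{-1}\sum_ia_i\otimes a_i$. We will show that
$$
\mathbb P\big(D(S(u_J))<ck\big)\le Ce^{-cH}. \tag{3}
$$
Given $u_J$, the output is Gaussian with covariance at least $S(u_J)$. So (2) and (3) imply the theorem.

**Step 1.** Suppose that the $a_i$ are i.i.d. and that, for some fixed $\delta\in(0,1/2]$ and every subspace $V$ of dimension at most $\delta k$,
$$
\mathbb P\big(\|a_i\|\le1/\delta,\ \operatorname{dist}(a_i,V)\ge\delta\big)\ge1/2. \tag{4}
$$
We claim that $D(S(a))\ge c_\delta k$, except with probability $e^{-H/16}$.

Divide at least half of the indices into groups of size $r=\lfloor\delta k\rfloor$. Call an index successful if the event in (4) holds with $V$ the span of the earlier channels in its group. By the Azuma–Hoeffding inequality, there are at least $H/8$ successes, except with the stated probability.

Consider a group with $g$ successes. The eigenvalues of their Gram matrix have product at least $\delta^{2g}$ and sum at most $g/\delta^2$. If half of them are below some $\eta<1$, their product is at most $\eta^{g/2}e^{g/\delta^2}$. So for small $\eta=\eta(\delta)$, at least half of them are at least $\eta$. The operator $r^{-1}\sum_{\text{group}}a_i\otimes a_i$ therefore has $D\ge\eta g/2$. Concavity gives $D(S(a))\ge\eta r/16$.

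**Step 2.** Let $a=\phi(\gamma\operatorname{Norm}(z)+\nu)$, where $z$ is a centered Gaussian whose covariance has $D\ge ck$ and trace at most $C$. We show that (4) holds for some fixed $\delta$.

With probability at least $3/4$, the quantities $\|z\|,|\nu|,|\gamma|,1/|\gamma|$ are all bounded by a constant. On this event $\|a\|\le C$, and $z=q_1\phi^{-1}(a)+q_2$ for scalars $|q_1|,|q_2|\le C$. The map $\phi^{-1}$ is Lipschitz. So if also $\operatorname{dist}(a,V)\le\eta$, then $z$ lies in one of $(C/\eta)^{\dim V+2}$ fixed balls of radius $C\eta$.

For a small fixed $\eta$, (2) bounds the probability of each ball by $e^{-c'k}$. If $\dim V\le\delta k$ with $\delta$ small, the union has probability at most $1/4$. This gives (4).

**Step 3.** The white-noise channels of $X$ satisfy (4), so Step 1 applies to $X$. Now follow the three full-resolution blocks: the skip block, the $3\times3$ decoder block and the $1\times1$ decoder block.

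Given its inputs, each of these blocks has i.i.d. channels. The covariance of its convolution output is at least $S(a)/18$, where $a$ is the previous member of this chain. Its trace is the average squared norm of the input channels. This average is at most $C$, except with probability $Ce^{-cH}$. For $X$ this is a chi-square bound. For the other inputs it follows because a block output has squared norm at most $\gamma^2+\nu^2$ and $U$ is a contraction. Applying Steps 2 and 1 three times proves (3). ∎

### D. Proof of Theorem 3

We use the mismatched estimation formula [22]. Let $P,Q$ be laws on $\mathbb R^n$ with finite second moments, and let $P_\Lambda,Q_\Lambda$ be their convolutions with $\mathcal N(0,I/\Lambda)$. Let $\hat x_\lambda$ be the posterior mean under the prior $Q$ at noise variance $1/\lambda$. Then, for $x\sim P$,
$$
\mathrm{KL}(P_\Lambda\,\|\,Q_\Lambda)=\frac n2\int_0^\Lambda\Big(\mathbb E\|\hat x_\lambda-x\|^2-\operatorname{mmse}_P(\lambda)\Big)d\lambda. \tag{5}
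$$

**Lemma 2.** *For any prior $Q$ with finite second moments, $\bar R(x)\le C\mathcal E_Q(x)$. If $\tau>\sigma$, then also $R(x)\le C\mathcal E_Q(x)$.*

*Proof.* Let $L(f)$ be the likelihood of $f$ divided by that of $x$, both computed with noise level $\tau$. Restricting to a ball and using Jensen's inequality gives
$$
-\mathbb E\log\int L\,dQ\le\frac{n\varepsilon^2}{2\tau^2}-\log Q(\|f-x\|\le\varepsilon). \tag{6}
$$
For $p=1$ and $\tau^2=\sigma^2=1/\Lambda$, the left side is the divergence in (5) with $P=\delta_x$. This proves the first claim.

For $\tau>\sigma$, put $\kappa=(\tau^2-\sigma^2)/(2\tau^4)$. A Gaussian integral gives
$$
\Delta(f):=-\log\mathbb EL(f)=-\sum_t\log\big(1-p+pe^{-\kappa(f_t-x_t)^2}\big).
$$
For $p=1$ this equals $\kappa n\|f-x\|^2$. In general it is at least $p(1-e^{-\kappa})\sum_t\min\{(f_t-x_t)^2,1\}$. Since $\mathbb E\int e^\Delta L\,dQ=1$, two applications of Jensen's inequality give
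$$
\mathbb E\int\Delta\,dQ(\cdot\mid y)\le\mathbb E\log\frac{\int e^\Delta L\,dQ}{\int L\,dQ}\le-\mathbb E\log\int L\,dQ .
$$
Now apply (6). ∎

Both $\Pi$ and $\Pi_X$ have finite second moments, because normalized channels are bounded. Taking $G$ in (1) to be the indicator of a ball gives $\mathcal E_\Pi(x)\le2\mathcal E_P(x)+(\Gamma+1)/n$. Lemma 2 then yields (a) and (b).

For (c), take $G(f)$ to be the density of $\mathcal N(f,I/\Lambda)$ at $y$. Since $P$ is supported in $[-2,2]^n$, (1) gives the inequality between densities
$$
\Pi_\Lambda(y)\ge P_\Lambda(y)\exp\Big(-\Gamma-\Lambda n^{-2}\sum_t(|y_t|+3)\Big).
$$
Thus $\mathrm{KL}(P_\Lambda\|\Pi_\Lambda)\le\Gamma+C$, and (5) finishes the proof. The argument for $\Pi_X$ is identical. ∎

### E. Proof of Theorem 4

We first record two geometric facts. Let $g$ be one of the $g_k$. Its gradient is uniformly continuous, so the unit square splits into boundedly many dyadic squares, on each of which either $|g|\ge c$ or one partial derivative has absolute value at least $c$. Integrating along that direction shows, for small $\delta$, that:

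- the set $\{|g|\le\delta\}$ has area $O(\delta)$, and its intersection with any pixel has area $O(\delta/N)$;
- consequently, only $O(2^j)$ squares of level $j$ meet $\{|g|\le C2^{-j}\}$.

**Lemma 3.** *There is a multiscale prior with $b,d=O(1)$ and $w\le C\log^{A_0}n$, where $A_0$ is absolute, with the following property. For each $x\in\mathcal X$, one can fix $O(m_n)$ seed bits so that, whatever the other bits are, the output is the same image $\tilde x$, and $\|\tilde x-x\|^2\le Cm_n/n$. Each pixel uses only the seeds of squares that contain it.*

*Proof.* **Coding a smooth function.** Let $\|g\|_{C^r}\le M$. For a square $Q$ of level $j$, write polynomials in the local coordinates that map $Q$ to $[0,1]^2$. Let $T_Q$ be the Taylor polynomial of $g$ of degree $\lceil r\rceil-1$ at a corner of $Q$. Define
$$
P_Q=P_{\text{parent}}+D_Q,
$$
where $D_Q$ is obtained by rounding the local coefficients of $T_Q-P_{\text{parent}}$ to multiples of $2^{-\lceil jr\rceil}$. At level 2 we take $P_{\text{parent}}=0$.

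On $Q$ we have $|P_Q-g|\le C2^{-jr}$. If $r>1$, we also have $|\nabla P_Q-\nabla g|\le C2^{-j(r-1)}$. The first bound, applied to $Q$ and to its parent, gives $|D_Q|\le C2^{-jr}$ on $Q$. All norms on polynomials of fixed degree are equivalent, so $D_Q$ is described by $O(1)$ bits. We store them in the seed of $Q$.

**Intensities.** Code each $F_\omega$ on all squares up to a level $j_0\le J$ with $4^{j_0}\asymp n^{1/(s+1)}$. This fixes $O(n^{1/(s+1)})$ bits.

On each pixel, replace $F_\omega$ by the value of $P_Q$ at the pixel center, clipped to $[0,1]$, where $Q$ is the ancestor at level $j_0$. The error is $O(2^{-j_0s}+N^{-\min(s,1)})$, and its square is $O(n^{-s/(s+1)})$.

**Edges.** Choose $j_1\le J$ with $2^{j_1}\asymp N^{3/(2\beta+1)}$. For each $g=g_k$, explore the quadtree from level 2. If $\mathbf 1\{g\ge0\}$ is constant on a square, record a stop flag and that constant. Otherwise record a continue flag and $D_Q$, and visit the children unless the level is $j_1$. Only $O(2^j)$ squares are visited at level $j$. So this fixes $O(2^{j_1})=O(n^{3/(4\beta+2)})$ bits.

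A pixel that has a stopped ancestor uses the constant of the first one. Any other pixel replaces $g$ by the affine approximation of $P_Q$ at its center, where $Q$ is its ancestor at level $j_1$. On that pixel, the error in $g$ is at most
$$
C\big(2^{-j_1\beta}+2^{-j_1(\beta-1)}N^{-1}+N^{-\min(\beta,2)}\big)\le\delta:=C'N^{-3\beta/(2\beta+1)} .
$$
The sign can therefore be wrong only on $\{|g|\le\delta\}$. Since $\delta=O(1/N)$, this set meets $O(N)$ pixels and occupies a fraction $O(N\delta)$ of each. Its contribution to the sum of squared pixel errors is $O(N^3\delta^2)=O(N^{3/(2\beta+1)})$.

**The circuit.** Each pixel is now cut by at most $K$ lines into polygons of constant intensity. Output the area-weighted average of these intensities, rounded to within $1/n$. The estimates above give the claimed error, and the output ignores all bits that were not fixed.

Finding the first stop flag takes constant depth. The value and gradient of $P_Q$ are sums of at most $J$ terms, each given by boundedly many operations on $O(\log n)$-bit numbers. The polygon areas need boundedly many comparisons and exact rational operations, and all cases can be evaluated in parallel. By [26], the depth is constant and the width is at most $C\log^{A_0}n$. The parameters of the class affect only the depth and the factor $C$. ∎

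**Proof of (a).** The prior of Lemma 3 gives $\tilde x$ probability at least $2^{-Cm_n}$, so $\mathcal E_P(x)\le Cm_n/n$. For a large enough absolute $A$, we have $h\le\log^An$ and $\Gamma\le H\log^An$. Apply Theorem 3.

**Proof of (b).** We store the fixed seed bits in the circuit. For each level and each bit position, we must map at most $m=O(m_n)$ prescribed coordinate strings, called keys, to prescribed bits. The values on other strings are irrelevant.

Choose an even $r$ with $8m\le2^r\le32m$. Under a uniformly random linear map over $\mathbb F_2$ into $r$ bits, a given key collides with another key with probability at most $1/8$. By Hoeffding's inequality and a union bound, there exist $O(\log n)$ such maps for which every key is collision-free under a strict majority. For each map, fill a table of size $2^r$ with the values of its collision-free keys. A majority vote over the tables then returns the right value for every key.

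A parity of bits $o_i$ has depth two: compute the gates $\mathbf 1\{\sum_i o_i\ge l\}$ for $l\ge1$, and threshold their alternating sum.

A table has depth three and width $O(2^{r/2})$, by the following classical construction. Arrange it as a square matrix $(T_{il})$, and compute the indicators $\rho_i$ and $\chi_l$ of the addressed row and column. Then take the OR over $l$ of the gates $\mathbf 1\{\sum_iT_{il}\rho_i+\chi_l\ge2\}$.

Thus $\tilde x$ is produced by a circuit with $b=0$, constant depth, and width at most $C\sqrt{m_n}\log^{A_1}n$, where $A_1$ is absolute. Apply Theorem 3 with $P=\delta_{\tilde x}$, increasing $A$ if necessary.

**Proof of (c).** Let $a_J$ and $\zeta_J$ be the first two input channels. For $j<J$, define
$$
a_j(t)=a_{j+1}(2t),\qquad\zeta_j(t)=a_{j+1}(2t+(1,0)).
$$
All entries of all the $\zeta_j$ are independent standard Gaussians. A plain encoder with four channels carries $a_j$ and $\zeta_j$.

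Let $T=2\sqrt{\log n}$. Each skip block computes the soft threshold
$$
\theta_j=\operatorname{relu}(\zeta_j-T)-\operatorname{relu}(-\zeta_j-T).
$$
A plain decoder with two channels then outputs $\sum_{j=2}^JU^{J-j}\theta_j$.

Let $x^{(j)}$ be the array of averages of $F$ over the squares of level $j$. Put $\eta_2=x^{(2)}$ and $\eta_j=x^{(j)}-Ux^{(j-1)}$ for $j\ge3$. Then $x=\sum_jU^{J-j}\eta_j$ and $|\eta_j|\le1$. Since $s\ge1$, we have $|\eta_j(t)|\le C2^{-j}$, except at the $O(2^j)$ squares near an edge or near the image border.

Keep these exceptional coefficients, together with all coefficients at levels with $4^j\le N$. This keeps $O(N)$ coefficients. The discarded ones contribute $O(N^{-1/2})$ in sup norm.

Each kept coefficient is matched by $\theta_j(t)$ to within $1/n$ with probability at least $n^{-C}$. Independently, with probability at least $1/2$, all other $\theta_j(t)$ vanish and all remaining inputs are at most $n$ in absolute value. For such $X$, Lemma 1 applies with $h=h_1=8$. Hence
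$$
\mathcal E_\Pi(x)\le C(N\log n+H\log^3n)/n,
$$
and Lemma 2 completes the proof. ∎

### F. Proof of Theorem 5

**(a)** Clipping an estimate to $[0,1]$ gives a squared error that is at most the truncated loss, and masking only removes information. So it suffices to treat the squared loss with $p=1$.

Suppose that $\mathcal X$ contains a cube $\{x_0+\sum_{i\le m}\epsilon_iq_i:\epsilon\in\{0,1\}^m\}$, where the $q_i$ have disjoint supports and $\sum_tq_i(t)^2\asymp1$. For uniform $\epsilon$, estimation splits into $m$ two-point problems with bounded signal-to-noise ratio. The Bayes risk is then at least $cm/n$. We construct two such cubes, using smooth nonnegative bumps $\psi\not\equiv0$ supported in the open unit square or interval.

For the first, let $k\le N$ be a power of two with $k^2\asymp n^{1/(s+1)}$, and take
$$
F(u)=\tfrac12+ck^{-s}\sum_i\epsilon_i\psi(ku-i).
$$
There are $k^2$ increments, each with sum of squares of order $nk^{-2s-2}\asymp1$.

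For the second, let $k\le N$ be a power of two with $k\asymp N^{3/(2\beta+1)}$. Take $F=\mathbf 1\{g_1\ge0\}$, where
$$
g_1(u)=u_2-\tfrac12-ck^{-\beta}\sum_i\epsilon_i\psi(ku_1-i).
$$
Since $k^{-\beta}=O(1/N)$, for small $c$ the edge stays within one row of pixels. The image is therefore affine in $\epsilon$. There are $k$ increments, each with sum of squares of order $(N/k)(Nk^{-\beta})^2\asymp1$.

**(b)** Let $F(u)=\mathbf 1\{\langle u,e\rangle\ge a\}$, with $e$ uniform on the unit circle and $a$ uniform on $[-2,2]$. The resulting images belong to $\mathcal X$.

Let $k\asymp n^{1/3}$ be a power of two. Let $\psi$ be supported in $[0,1]^2$, have mean zero, and be constant on dyadic squares of side $1/k$. By symmetry, $\int\psi F$ has mean zero. The projection-slice and Plancherel theorems give
$$
\mathbb E\Big(\int\psi F\Big)^2=c\int|\hat\psi(\xi)|^2|\xi|^{-3}\,d\xi\ge c'k^{-3}\int\psi^2 .
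$$
The inequality holds because a fixed fraction of the Fourier energy of such a step function lies in $[-\pi k,\pi k]^2$.

The covariance matrix of $x$ therefore has at least $k^2-1$ eigenvalues $\mu_i\ge cnk^{-3}\ge c'$. The least Bayes risk of an affine estimator is $n^{-1}\sum_i\mu_i\sigma^2/(\mu_i+\sigma^2)$, which is at least $ck^2/n\asymp n^{-1/3}$.

**(c)** Under the prior, $\mathbb E\|f\|^2\le3$. By Jensen's inequality, the posterior density with respect to the prior is at most $\exp(Cn(1+\|y\|^2))$. With probability at least $1/2$ we have $\|y\|\le C$. In that case, if $H\ge C'n$, (3) shows that $D(S(u_J))\ge cn$ with posterior probability at least $1/2$.

Given $u_J$, the model is Gaussian. If $\lambda_i$ are the eigenvalues of $S(u_J)$, its posterior covariance matrix has trace at least
$$
\sum_i\frac{n\lambda_i\tau^2}{n\lambda_i+\tau^2}\ge cD(S(u_J)).
$$
The law of total variance gives $\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid y)\ge cn$.

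The posterior mean $\hat x$ has Jacobian $\operatorname{Cov}(f\mid y)/\tau^2$. This grows at most quadratically in $y$, because the posterior expectation of $\|y-f\|^2$ is at most its prior expectation. Gaussian integration by parts now gives
$$
\mathbb E\sum_t(y_t-x_t)(\hat x_t-x_t)=\frac{\sigma^2}{\tau^2}\,\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid y)\ge cn .
$$
The Cauchy–Schwarz inequality yields $\mathbb E\|\hat x-x\|^2\ge c$.

**(d)** Modify the prior of Lemma 3 by adding $a\epsilon_t$ to each pixel, where $a>0$ is a small dyadic constant and the $\epsilon_t$ are independent fair signs. This uses one more seed bit. The assumptions on $H$ give $\Gamma+m_n=o(n)$.

Let $L$ be the likelihood ratio from Lemma 2. On the event $\|\xi\|\le2$, inequality (1) and $\|\tilde x-x\|\to0$ give
$$
\frac1n\log\int L\,d\Pi\ \ge\ \frac1n\sum_t\log\cosh\frac{a\sigma\xi_t}{\tau^2}-\frac{a^2}{2\tau^2}-o(1).
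$$
The right side converges in probability to $a^2(\sigma^2-\tau^2)/(2\tau^4)+O(a^4)$, which is positive for small $a$. On the same event, $n^{-1}\log L(f)\le2\sigma\|f-x\|/\tau^2$. A sufficiently small fixed ball around $x$ therefore has posterior mass tending to zero. ∎

## References

[1] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR, 2018.

[2] Z. Cheng, M. Gadelha, S. Maji, D. Sheldon. A Bayesian perspective on the deep image prior. CVPR, 2019. arXiv:1904.07457.

[3] R. Heckel, P. Hand. Deep decoder: concise image representations from untrained non-convolutional networks. ICLR, 2019.

[4] R. Heckel, M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. ICLR, 2020.

[5] T. Jahn, B. Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610.

[6] C. Huang, C.-H. Huang, I. Alkhouri, R. Wang. A principled self-referenced early stopping approach for deep image prior. arXiv:2605.25299.

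[7] J. Hron, Y. Bahri, R. Novak, J. Pennington, J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. Preprint, 2020.

[8] N. Tiwary, M. Jhajharia, A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

[9] N. Polson, V. Ročková. Posterior concentration for sparse deep learning. NeurIPS, 2018.

[10] I. Kong, Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. Preprint, 2024.

[11] I. Castillo, P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. Preprint, 2024.

[12] P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks, 2018.

[13] M. Imaizumi, K. Fukumizu. Deep neural networks learn non-smooth functions effectively. AISTATS, 2019.

[14] A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

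[15] D. Donoho. Wedgelets: nearly minimax estimation of edges. Annals of Statistics, 1999.

[16] E. Candès, D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. Comm. Pure Appl. Math., 2004.

[17] E. Arias-Castro, D. Donoho. Does median filtering truly preserve edges better than linear filtering? Annals of Statistics, 2009.

[18] V. Chandrasekaran, M. Wakin, D. Baron, R. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. IEEE Trans. Inf. Theory, 2009.

[19] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.

[20] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[21] A. Bhattacharya, D. Pati, Y. Yang. Bayesian fractional posteriors. Annals of Statistics, 2019.

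[22] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.

[23] G. Buzaglo et al. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. ICML, 2024.

[24] T. Karras et al. Alias-free generative adversarial networks. NeurIPS, 2021.

[25] C. Williams et al. A unified framework for U-Net design and analysis. arXiv:2305.19638.

[26] W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci., 2002.
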